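# A Short Termination Proof for Successive Linear Relaxation of MINLPs with Multivariate Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grübel, Krug, Schmidt, and Wollner introduced a successive linear relaxation method for mixed-integer problems with multivariate Lipschitz nonlinearities. They proved its finite termination and, in a second step, a worst-case iteration bound. We obtain both results from one invariant: every box of the relaxation is given a weight of at least one, and the total weight never increases. The proof is self-contained and works for every norm. With a different weight, the same argument also determines the exact exponent of the worst-case iteration count.

**Key words.** Mixed-integer nonlinear optimization, Lipschitz optimization, finite termination, potential functions.

**2020 Mathematics Subject Classification.** 90C11, 90C26, 90C60.

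## 1. Introduction

In many mixed-integer nonlinear problems (MINLPs), all that is known about a constraint function is a Lipschitz constant and a way to evaluate it. Schmidt, Sirvent, and Wollner developed global methods for this situation, for univariate functions in [7] and for implicit multivariate constraints in [8]. Grübel, Krug, Schmidt, and Wollner [3] extended the approach of [7] to several variables. Their method covers the graph of each nonlinearity by boxes, optimizes over this cover, and splits a box whenever the solution in it is too far from the graph. Their main result states that the method stops after finitely many iterations with an approximate solution or a proof of infeasibility [3, Theorem 3.6]. An explicit bound follows in [3, Theorem 3.7].

The proofs in [3], which are the only ones we know of, start from two local observations: only large boxes are split, and their pieces are smaller by a fixed factor. A limit argument then shows that every chain of nested boxes is finite, from which the finiteness of the whole subdivision is deduced. For the iteration bound, the subdivision is analyzed again by computing its maximal depth and counting its boxes level by level. The related methods in [2, 8] cut off a ball around each infeasible iterate and thus admit a direct packing argument. In the method of [3], however, an iterate may remain feasible after a split.

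Our contribution is a one-step proof of both theorems. We keep the two local observations of [3], which we prove again, and replace everything that follows them by a single invariant. Chains of boxes, limits, depths, and levels no longer occur. After fixing the setting in Section 2, we give the method and this proof in Section 3. There we also show that two conventions of [3] have to be adjusted for the theorem to be true. Section 4, which is not needed for the main result, applies the same argument to obtain a bound with the optimal exponent.

The principle behind the proof is classical. For midpoint splits, it amounts to the usual count of boxes by their volume; see, e.g., [1]. Our exponents are defined by equations of the type used by Moran [6] for self-similar sets. Such equations also govern the size of branching trees in the work of Kullmann [4] and of Le Bodic and Nemhauser [5]. What we add is a choice of weights that fits the method of [3].

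## 2. Problem Definition

Let $[p] := \{1,\dots,p\}$. The problem studied in [3] is

$$
\begin{aligned}
\min_x \quad & c^\top x \\
\text{s.t.} \quad & Ax \ge b, \quad \underline{x} \le x \le \bar{x}, \quad x \in \mathbb{R}^n \times \mathbb{Z}^m, \\
& f_i(x_{I_i}) = x_{r_i}, \quad i \in [p],
\end{aligned}
\tag{1}
$$

with finite bounds, index sets $I_i \subset [n]$ of size $l_i \ge 1$, and indices $r_i \in [n] \setminus I_i$. We write $P$ for the compact set defined by the first line of constraints.

A *box* is a set $[\underline{v},\bar{v}] := \{y : \underline{v} \le y \le \bar{v}\}$ with $\underline{v} < \bar{v}$ in every coordinate. After substituting fixed variables, we may assume that $B_i^0 := [\underline{x}_{I_i},\bar{x}_{I_i}]$ is a box. On $B_i^0$, the function $f_i$ is Lipschitz continuous with a known constant $L_i > 0$ with respect to some norm on $\mathbb{R}^{l_i}$. Diameters always refer to this norm.

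Fix a tolerance $\varepsilon > 0$. A point $x \in P$ is *$\varepsilon$-feasible* if $|f_i(x_{I_i}) - x_{r_i}| \le \varepsilon$ for all $i \in [p]$. It is an *approximate global optimal solution* if, in addition, $c^\top x \le c^\top z$ for every feasible point $z$ of (1). Remark 3.3 compares this with the wording in [3].

## 3. The Algorithm

In iteration $k$, the method of [3] holds for each $i \in [p]$ a finite family $\mathcal{X}_i^k$ of boxes with disjoint interiors and union $B_i^0$. These families define a master problem. A subproblem then determines where they are refined.

### 3.1. Construction of the Master Problem

The *height* of a box $B \subseteq B_i^0$ with center $m_B$ is $h_i(B) := L_i \operatorname{diam} B$. We associate with $B$ the interval

$$
Y_i(B) := \left[ f_i(m_B) - \tfrac12 h_i(B),\; f_i(m_B) + \tfrac12 h_i(B) \right].
$$

If the norm is monotone in the absolute values of the coordinates, as every weighted $\ell_q$-norm is, then $h_i([\underline{v},\bar{v}]) = L_i \|\bar{v} - \underline{v}\|$. This is the formula used in [3]; for other norms, see Remark 3.4.

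For $y \in B$, the reflected point $2m_B - y$ also lies in $B$, so that $\|y - m_B\| \le \frac12 \operatorname{diam} B$. Lipschitz continuity therefore gives

$$
f_i(y) \in Y_i(B) \quad \text{for all } y \in B. \tag{2}
$$

The master problem is

$$
\min_{x \in P} \; c^\top x \quad \text{s.t.} \quad (x_{I_i},x_{r_i}) \in \bigcup_{B \in \mathcal{X}_i^k} B \times Y_i(B), \quad i \in [p]. \tag{M($k$)}
$$

By (2), it is a relaxation of (1). Its feasible set is compact, so it has a solution whenever it is feasible.

### 3.2. Construction of the Subproblem

Fix $\lambda \in (0,1/2]$. The *core* of $B = [\underline{v},\bar{v}]$ is

$$
C(B) := \{ y : \underline{v} + \lambda(\bar{v} - \underline{v}) \le y \le \bar{v} - \lambda(\bar{v} - \underline{v}) \}.
$$

To *split* $B \subset \mathbb{R}^l$ at $y \in C(B)$ means to cut it along the $l$ axis-parallel hyperplanes through $y$. This produces $2^l$ boxes, the *pieces* of $B$. Each side of a piece is between $\lambda$ and $1-\lambda$ times as long as the corresponding side of $B$.

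Given a master solution $x^k$ and boxes $B_i \in \mathcal{X}_i^k$, the splitting points are taken from

$$
\min_{\tilde{x}} \; \|\tilde{x} - x^k\|_2^2 \quad \text{s.t.} \quad f_i(\tilde{x}_{I_i}) = \tilde{x}_{r_i}, \quad \tilde{x}_{I_i} \in C(B_i), \quad i \in [p]. \tag{S($k$)}
$$

As in [3], we may copy variables so that the sets $I_i \cup \{r_i\}$ are pairwise disjoint. The box centers and their function values then provide a feasible point. Since the feasible set is closed, (S($k$)) has a solution. Our upper bounds use only that the splitting points lie in the cores.

### 3.3. Formal Statement and Analysis of the Algorithm

**Algorithm 1** (from [3]). Set $\mathcal{X}_i^0 := \{B_i^0\}$ for $i \in [p]$. For $k = 0,1,2,\dots$, do the following.

1. If (M($k$)) is infeasible, report that (1) is infeasible and stop. Otherwise, compute a global solution $x^k$ of (M($k$)).
2. If $x^k$ is $\varepsilon$-feasible, return $x^k$ and stop.
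3. For each $i$, select $B_i \in \mathcal{X}_i^k$ with $(x^k_{I_i},x^k_{r_i}) \in B_i \times Y_i(B_i)$. Compute a solution $\tilde{x}^k$ of (S($k$)).
4. For each $i$ with $|f_i(x^k_{I_i}) - x^k_{r_i}| > \varepsilon$, split $B_i$ at $\tilde{x}^k_{I_i}$ and replace it by its pieces to obtain $\mathcal{X}_i^{k+1}$. For all other $i$, set $\mathcal{X}_i^{k+1} := \mathcal{X}_i^k$.

Let $H_i := h_i(B_i^0)$, and define $s_i > 0$ by

$$
2^{l_i}(1-\lambda)^{s_i} = 1. \tag{3}
$$

**Theorem 3.1.** *Algorithm 1 either returns an approximate global optimal solution or correctly reports that (1) is infeasible. It does so in an iteration*

$$
k^* \le \sum_{i \in [p]} K_i, \qquad K_i := \max\left\{ 0,\; \frac{2^{l_i}(H_i/\varepsilon)^{s_i} - 1}{2^{l_i} - 1} \right\},
$$

*and the inequality is strict if $k^* \ge 1$.*

*Proof.* Fix $i$ and omit it from the notation. Give every box $B$ the weight

$$
\varphi(B) := \max\left\{ 1,\; 2^l \left( h(B)/\varepsilon \right)^s \right\}.
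$$

Suppose that $B$ is split in iteration $k$. The numbers $x_r^k$ and $f(x_I^k)$ differ by more than $\varepsilon$, and both lie in $Y(B)$ by Step 3 and (2). Hence $h(B) > \varepsilon$ and $\varphi(B) = 2^l (h(B)/\varepsilon)^s > 2^l$. Each of the $2^l$ pieces $B'$ fits into a translate of $(1-\lambda)B$. Thus $h(B') \le (1-\lambda)h(B)$, and (3) gives

$$
\varphi(B') \le \max\{1, (h(B)/\varepsilon)^s\} = 2^{-l}\varphi(B).
$$

So the total weight of $\mathcal{X}^k$ never increases.

Just before its $N$-th split, the family consists of the box to be split, which has weight greater than $2^l$, and $(N-1)(2^l-1)$ other boxes, each of weight at least $1$. Therefore

$$
2^l + (N-1)(2^l-1) < \varphi(B^0), \qquad \text{i.e.,} \qquad N < K_i.
$$

Every iteration that does not stop splits a box for some $i$, which proves termination and the bound. The output is correct because (M($k^*$)) is a relaxation of (1) and a returned point has passed the test in Step 2. $\square$

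This proves [3, Theorem 3.6]. The bound of [3, Theorem 3.7] is obtained by rounding up.

**Corollary 3.2.** *Let $S_i := \lceil \log_{1-\lambda}(\varepsilon/H_i) \rceil$. With empty sums equal to zero, we have*

$$
k^* \le \sum_{i \in [p]} \sum_{k=0}^{S_i} 2^{k l_i},
$$

*and the inequality is strict if $k^* \ge 1$.*

*Proof.* From $H_i/\varepsilon \le (1-\lambda)^{-S_i}$ and (3), we get $(H_i/\varepsilon)^{s_i} \le 2^{l_i S_i}$. Hence

$$
K_i \le \max\left\{0, \frac{2^{l_i(S_i+1)} - 1}{2^{l_i} - 1}\right\} = \sum_{k=0}^{S_i} 2^{k l_i}. \qquad \square
$$

By strictness, this bound, if nonzero, also holds for the number $k^*+1$ of master problems solved.

Our setting differs from the wording of [3] in two places. The next two remarks show that both changes are necessary.

**Remark 3.3.** In [3, Section 2], an approximate global optimal solution is defined as a minimizer of $c^\top x$ over *all* $\varepsilon$-feasible points. The proof in [3] does not address this property, and the algorithm does not have it. Consider minimizing $x_2$ subject to $f(x_1) = x_2$, $x_1 \in [0,1]$, and $x_2 \in [-1,1]$, where $f(y) = y$, $L = 1$, and $\varepsilon \le 1$. Here $Y(B) = B$ for every box, so all iterates satisfy $x_2 \ge 0$, although $(0,-\varepsilon)$ is $\varepsilon$-feasible. The valid guarantee is that of Theorem 3.1: the returned point is $\varepsilon$-feasible and at least as good as every exactly feasible point.

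**Remark 3.4.** For a norm that is not monotone, the height $L\|\bar{v} - \underline{v}\|$ used in [3] can be too small. Let $\|y\| := \max\{|y_1 - y_2|, |y_1 + y_2|/4\}$ and $f(y) := y_1 - y_2$ on $[0,1]^2$, so that $L = 1$. With that height, the first master problem relaxes $f(x_1,x_2) = x_3$ to $|x_3| \le 1/4$. Under the bounds $1/2 \le x_3 \le 1$, it is infeasible, although $(1,0,1)$ is feasible for (1). Using the diameter removes this defect. Our termination argument applies to either height, since the only property of $x_r^k$ it uses is membership in the larger interval $Y(B)$.

## 4. Application to the Worst-Case Exponent

Theorem 3.1 and the bound of [3] both grow like $\sum_i \varepsilon^{-s_i}$. They treat all pieces of a box as if they were as large as possible, although a long side in one piece forces a short side in another. A weight can take this into account. Define $\sigma_i$ by

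$$
2^{l_i - 1}\left( \lambda^{\sigma_i} + (1-\lambda)^{\sigma_i} \right) = 1. \tag{4}
$$

The left-hand side is continuous and strictly decreasing in the exponent. At the exponent $l_i$ it is at least $1$ by convexity, and at $s_i$ it is at most $1$. Hence $l_i \le \sigma_i \le s_i$. For $\lambda < 1/2$ the second inequality is strict, and so is the first if $l_i \ge 2$. For example, $\lambda = 1/4$, one of the values tested in [3], gives the following rounded exponents.

| $l_i$ | $s_i$ | $\sigma_i$ |
|---|---|---|
| 1 | 2.41 | 1.00 |
| 2 | 4.82 | 2.60 |
| 3 | 7.23 | 4.84 |

**Theorem 4.1.** *Algorithm 1 stops in an iteration $k^* \le \sum_{i \in [p]} \left( H_i/(\lambda\varepsilon) \right)^{\sigma_i}$.*

*Proof.* Again, fix and omit $i$. Let $u_j(B)$ be the length of the $j$-th side of $B$ divided by that of $B^0$, and use the weight

$$
\psi(B) := \frac1l \sum_{j=1}^l u_j(B)^\sigma.
$$

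A split divides the $j$-th side in a ratio $t_j : (1-t_j)$ with $t_j \in [\lambda, 1-\lambda]$. The total weight of the pieces is

$$
\frac1l \sum_{j=1}^l 2^{l-1} \left( t_j^\sigma + (1-t_j)^\sigma \right) u_j(B)^\sigma \le \psi(B). \tag{5}
$$

Here we used (4) and the fact that the convex function $t^\sigma + (1-t)^\sigma$ is maximal on $[\lambda,1-\lambda]$ at the endpoints. The total weight therefore never exceeds $\psi(B^0) = 1$.

A box $B$ fits into a translate of $(\max_j u_j(B))\,B^0$. If it is split, we thus have $\varepsilon < h(B) \le H \max_j u_j(B)$, and each of its pieces has weight greater than $(\lambda\varepsilon/H)^\sigma / l$. After $N \ge 1$ splits, the family consists of $1 + N(2^l - 1) > Nl$ such pieces. It follows that $N(\lambda\varepsilon/H)^\sigma < 1$. Summing the resulting bounds over $i$ proves the claim. $\square$

The same weight shows that the exponent cannot be lowered.

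**Theorem 4.2.** *Let $l \ge 1$, $\lambda \in (0,1/2]$, and $\varepsilon \in (0,1/4)$, and let $\sigma$ be given by (4). There is an instance with $p = 1$, $l_1 = l$, and $H_1 = 1$ on which Algorithm 1 stops in an iteration*

$$
k^* > \frac{(4\varepsilon)^{-\sigma} - 1}{2^l - 1}.
$$

*Proof.* Take $f \equiv 0$ with the valid Lipschitz constant $L = 1$ for the maximum norm, and consider

$$
\min \; x_1 + \dots + x_l \quad \text{s.t.} \quad x \in [0,1]^l \times [2\varepsilon,1], \quad f(x_1,\dots,x_l) = x_{l+1}.
$$

No point is $\varepsilon$-feasible, so the algorithm ends with an infeasible master problem.

For $B = [\underline{v},\bar{v}]$, the set $B \times Y(B)$ meets $P$ if and only if $h(B) \ge 4\varepsilon$, and then it contains $(\underline{v}, 2\varepsilon)$. By optimality, $x_I^k$ is therefore the lower corner $\underline{v}$ of the selected box. The subproblem projects this corner onto the core, which yields $\underline{v} + \lambda(\bar{v} - \underline{v})$. Hence every split has $t_j = \lambda$ for all $j$. Equality holds in (5), and the total weight remains $1$.

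At termination there are $1 + k^*(2^l - 1)$ boxes. Each has $h(B) < 4\varepsilon$ and thus $\psi(B) < (4\varepsilon)^\sigma$. Since their weights sum to $1$, the claim follows. $\square$

**Remark 4.3.** For $l \ge 2$ and $\lambda < 1/2$, the worst-case number of iterations is thus not $O(\varepsilon^{-l})$. In particular, termination cannot be proved by assigning to the iterations disjoint balls with radius proportional to $\varepsilon$ in the domain of $f$.

## 5. Conclusion

We derived finite termination of the method of [3] and its iteration bound from the fact that splitting does not increase a suitable total weight. A second weight gave the exact worst-case exponent, which is smaller than that of [3] for every $\lambda < 1/2$.

Our lower bound uses an infeasible instance on which the whole domain has to be refined. A natural next question is whether weights that also depend on the objective give better bounds when refinement is confined to a neighborhood of the optimal solutions.
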